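\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[noend,linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\UB}{\mathtt{UB}}
\newcommand{\THR}{\mathtt{TH}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eul}{\mathrm{e}}

\title{A One-Invariant Analysis of $k$-Representative Queries\\ over Social Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-SIR query asks for $k$ elements of a social stream that together best cover the words and the influence associated with a user's topics. Wang, Li and Tan showed that their descending-threshold algorithm MTTD answers it within a factor of $1-\frac1\eul-\eps$. We give a shorter, self-contained proof for the same algorithm. It rests on one invariant: the amount by which the current result falls short of $(1-\eps)\OPT$ is at most $k$ times the slack in the algorithm's own stopping test. Both the progress made by an insertion and the safety of stopping early can be read off this inequality, and the ratio comes out as $(1-\eps)(1-\frac1\eul)$. We also give a short proof of the $\frac12-\eps$ guarantee of the companion algorithm MTTS, under a convention for a case that its pseudocode leaves open, and show by example that the convention matters.
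\end{abstract}

\section{Introduction}

A search over a social stream is most useful when its few results complement one another and reflect what is currently being discussed. Wang, Li and Tan~\cite{WLT} formalize this goal as the Semantic and Influence aware $k$-Representative ($k$-SIR) query, which maximizes a score $f$ over sets of at most $k$ active elements. They give two algorithms that read only the tops of per-topic ranked lists: \textsc{Multi-Topic ThresholdStream} (MTTS) and \textsc{Multi-Topic ThresholdDescend} (MTTD). Their main guarantee~\cite[Theorem~3]{WLT} is that MTTD is $(1-\frac1\eul-\eps)$-approximate.

MTTD grows a set $S$ by inserting elements whose gain reaches a threshold $\tau$, which it lowers geometrically. It stops when $S$ is full or when $k\tau<\eps f(S)$. The existing proof has four steps. It first compares each inserted element with each element of an optimal set and averages the comparisons. It then solves a recurrence whose rate is perturbed by $\eps$, and extracts $\eps$ from the exponent of the solution. Finally, it returns to the optimal set for a second argument that covers early stopping.

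We work with the threshold itself and aim at the discounted target $(1-\eps)\OPT$. The whole analysis is then contained in the invariant
\begin{equation}\label{eq:inv}
  \underbrace{(1-\eps)\OPT-f(S)}_{\text{deficit }D}
  \;\le\;
  \underbrace{k\tau-\eps f(S)}_{\text{negative iff the stopping test fires}}.
\end{equation}
An insertion gains at least $\tau\ge D/k$, so $k$ insertions leave at most a $1/\eul$ fraction of the initial deficit. If the stopping test fires first, no deficit is left. Thus inserted elements are never compared with optimal ones, $\eps$ never enters an exponent, and early stopping needs no estimate of its own. The contraction by $1-\frac1k$ is the classical one~\cite{NWF}, and we claim no novelty for it.

This paper provides the following.
\begin{itemize}
  \item We derive the properties of $f$ that are needed from two explicit gain formulas, without using the lemmas of~\cite{WLT}. (Section~\ref{sec:properties})
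  \item As a by-product, we prove the guarantee of MTTS once an unspecified case is settled. (Section~\ref{sec:mtts})
  \item As our main result, we prove the guarantee of MTTD from~\eqref{eq:inv}, including its list pruning, cached gains and early stopping. The complete proof consists of Appendices~\ref{app:lemma} and~\ref{app:mttd}. (Section~\ref{sec:mttd})
\end{itemize}

\section{Related Work}

\textbf{Greedy Submodular Maximization.}
Nemhauser, Wolsey and Fisher~\cite{NWF} prove the ratio $1-\frac1\eul$ for the greedy algorithm. Their bound on the optimum in terms of marginal gains is our Lemma~\ref{lem:gain}(b), which we reprove. Chakrabarty and Cote~\cite{CC} treat this bound as a dual solution in a primal-dual analysis. The use of stale gains as upper bounds goes back to Minoux~\cite{Minoux}.

\textbf{Descending Thresholds.}
Badanidiyuru and Vondr\'ak~\cite{BV} introduce the descending-threshold algorithm on which MTTD is modeled, together with the compare-and-average argument used in~\cite{WLT}. Li et al.~\cite[Section~3.2]{LFKK} analyze a linear-time variant along the same lines, with one lemma for each way of stopping and a closing estimate $\eul^{-(1-\eps)}\le\eul^{-1}+\eps$. Liu and Vondr\'ak~\cite{LV} choose the thresholds as functions of $\OPT$. They bound the optimum by $f(S)+k\tau$ after a completed round, as we do, and then use an induction over the thresholds with fractionally counted elements.

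The idea of a discounted target is also borrowed. It appears in the continuous greedy analysis of~\cite{BV}. The closest work is that of Huang and Kakimura~\cite[Section~2]{HK}, whose algorithm is given an estimate $v$ of $\OPT$ and \emph{sets} its threshold to $((1-\eps)v-f(S))/k$ in each round. However, MTTD has no such estimate. Our observation is that its threshold dominates the discounted deficit anyway, and that the term left over is exactly its stopping rule.

\textbf{Streaming and Ranked Lists.}
MTTS builds on the thresholding methods of Kumar et al.~\cite{KMVV} and Badanidiyuru et al.~\cite{BMKK}. Our proof for MTTS is the standard one from~\cite{BMKK}, adapted to early termination. The upper bound on elements not yet read from sorted lists is that of Fagin, Lotem and Naor~\cite{FLN}.

\section{Problem Formulation}

\subsection{Data Model}

We use the model of~\cite{WLT} at a fixed query time. Let $W$ be the finite set of elements in the sliding window. The set $A$ of \emph{active} elements consists of $W$ and the elements that members of $W$ refer to. For each topic $i\in\{1,\dots,z\}$, a topic model assigns probabilities $p_i(w)$ to words and $p_i(e)$ to elements. If word $w$ occurs $\gamma(w,e)$ times in element $e$, its weight there is
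\[
  \sigma_i(w,e)=-\gamma(w,e)\,p_i(w)p_i(e)\log\big(p_i(w)p_i(e)\big)\ \ge 0,
\]
with $0\log0=0$. The influence probability $\pi_i(e,u)\in[0,1]$ equals $p_i(e)p_i(u)$ if $u$ refers to $e$, and $0$ otherwise.

\subsection{Query Definition}

Fix $\lambda\in[0,1]$ and $\eta>0$. The score of $S\subseteq A$ on topic $i$ is
\[
  f_i(S)=\lambda\sum_{w}\max_{e\in S}\sigma_i(w,e)
  +\frac{1-\lambda}{\eta}\sum_{u\in W}\Big(1-\prod_{e\in S}\big(1-\pi_i(e,u)\big)\Big),
\]
where an empty maximum is $0$. In particular, $f_i(\varnothing)=0$.

\begin{definition}[$k$-SIR]
Given an integer $k\ge1$ and a nonnegative query vector $(x_1,\dots,x_z)$, let $f=\sum_i x_if_i$. The query asks for a set $S^*\subseteq A$ of size at most $k$ that maximizes $f$. We write $\OPT=f(S^*)$.
\end{definition}

We assume $\OPT>0$, since otherwise every feasible set is optimal. Throughout, $\eps\in(0,1)$.

\subsection{Properties}\label{sec:properties}

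The \emph{gain} of $e\in A$ over $S$ is $\Delta(e|S)=f(S\cup\{e\})-f(S)$.

\begin{lemma}\label{lem:gain}
\textup{(a)} Gains are nonnegative and do not increase when $S$ grows.
\textup{(b)} If every gain over $S$ is at most $c$, then $\OPT-f(S)\le kc$.
\end{lemma}

Appendix~\ref{app:lemma} contains the proof.

\section{Query Processing}

This section restates the two algorithms of~\cite{WLT} and gives their guarantees.

\subsection{Ranked Lists}

At query time, list $i$ holds the active elements with $p_i(e)>0$ in decreasing order of $f_i(\{e\})$. All other elements have $f_i(\{e\})=0$. Each list has a cursor that starts at the top and moves only past elements already retrieved. Let $h_i$ be the score under cursor $i$, or $0$ if the list is exhausted, and let $\UB=\sum_i x_ih_i$. To \emph{retrieve} an element is to take the one under a cursor with the largest $x_ih_i$ and to advance the cursors accordingly. Since the lists are sorted, Lemma~\ref{lem:gain}(a) gives
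\begin{equation}\label{eq:ub}
  \Delta(e|S)\le f(\{e\})\le\UB
  \qquad\text{for every unretrieved $e$ and every $S$.}
\end{equation}

\subsection{Multi-Topic ThresholdStream Algorithm}\label{sec:mtts}

MTTS (Algorithm~\ref{alg:mtts}) keeps a candidate set for each guess $\phi$ of the optimum in a geometric grid. A candidate is \emph{full} if it has $k$ elements.

\begin{algorithm}[ht]
  $\delta_{\max}\gets0$, $\THR\gets0$\;
  \While{$\UB\ge\THR$ and the lists are not exhausted}{
    retrieve $e$ and set $\delta_{\max}\gets\max(\delta_{\max},f(\{e\}))$\;
    $\Phi\gets\{(1+\eps)^j:j\in\mathbb Z\}\cap[\delta_{\max},2k\delta_{\max}]$, where a new guess $\phi$ starts with $S_\phi=\varnothing$\;
    \ForEach{$\phi\in\Phi$ with $|S_\phi|<k$}{
      \lIf{$\Delta(e|S_\phi)\ge\frac{\phi}{2k}$}{add $e$ to $S_\phi$}
    }
    $\THR\gets\min\{\frac{\phi}{2k}:\phi\in\Phi,\ |S_\phi|<k\}$\;\label{line:th}
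  }
  \Return{the $S_\phi$ with the highest score among $\phi\in\Phi$}\;
  \caption{MTTS~\cite{WLT}}\label{alg:mtts}
\end{algorithm}

The pseudocode in~\cite{WLT} does not say what Line~\ref{line:th} does when all candidates are full. We leave $\THR$ unchanged in that case, so that $\THR\le\delta_{\max}$ at all times. The reading $\min\varnothing=+\infty$ would make the guarantee false.

\begin{example}
Let $k=\lambda=1$, take four topics with $x_i=\frac14$, and use base-$2$ logarithms. Elements $a$ and $b$ both consist of a single word $w$, with $p_i(w)=\frac12$ for all $i$. Their topic vectors are $(1,0,0,0)$ and $(\frac14,\frac14,\frac14,\frac14)$. Then $f_1(\{a\})=\frac12$ and $f_i(\{b\})=\frac38$ for all $i$, so $a$ is retrieved first and fills every candidate. With $\THR=+\infty$, the algorithm would return the score $f(\{a\})=\frac18=\frac13\OPT$. This is below $(\frac12-\eps)\OPT$ for $\eps<\frac16$.
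\end{example}

\begin{theorem}\label{thm:mtts}
With the above convention, MTTS returns a set of score at least $\frac{1-\eps}{2}\OPT\ge(\frac12-\eps)\OPT$.
\end{theorem}

Appendix~\ref{app:mtts} contains the proof. The main result below does not depend on this subsection.

\subsection{Multi-Topic ThresholdDescend Algorithm}\label{sec:mttd}

MTTD (Algorithm~\ref{alg:mttd}) keeps a single set $S$. Retrieved elements wait in a buffer $E'$, each with a cached gain $\Delta_e$. A \emph{round} is one iteration of the outer loop.

\begin{algorithm}[ht]
  $S,E'\gets\varnothing$, $\tau\gets\UB$, $\tau'\gets0$\;
  \While{$\tau\ge\tau'$\label{line:test}}{
    \lWhile{$\UB\ge\tau$}{retrieve $e$, add it to $E'$, and set $\Delta_e\gets f(\{e\})$}
    \While{some $e\in E'$ has $\Delta_e\ge\tau$}{
      choose $e\in E'$ with the largest $\Delta_e$ and set $\Delta_e\gets\Delta(e|S)$\;
      \If{$\Delta_e\ge\tau$}{
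        move $e$ from $E'$ to $S$\;
        \lIf{$|S|=k$}{\Return{$S$}}
      }
    }
    $\tau'\gets\eps f(S)/k$, $\tau\gets(1-\eps)\tau$\;\label{line:lower}
  }
  \Return{$S$}\;
  \caption{MTTD~\cite{WLT}}\label{alg:mttd}
\end{algorithm}

\begin{example}
Take one topic, $k=3$, $\eps=\frac12$, and two elements with additive scores $5$ and $1$. The deficit in~\eqref{eq:inv} starts at $3$. The round with $\tau=5$ inserts the first element and lowers the deficit to $-2$. The rounds with $\tau=\frac52$ and $\tau=\frac54$ insert nothing. MTTD then stops because $\tau=\frac58<\tau'=\frac56$, and~\eqref{eq:inv} reads $-2\le-\frac58$.

The omitted element has gain $1>\tau'$. Hence the bound $\Delta(e|S)<\tau'$, used for early stopping in~\cite{WLT}, needs an extra factor $1/(1-\eps)$. This does not affect the theorem, and~\eqref{eq:inv} already accounts for it.
\end{example}

\begin{theorem}[Main theorem]\label{thm:mttd}
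For every $k$-SIR query and every $\eps\in(0,1)$, the set $S$ returned by MTTD satisfies
\[
  f(S)\ \ge\ (1-\eps)\Big(1-\frac1\eul\Big)\OPT\ \ge\ \Big(1-\frac1\eul-\eps\Big)\OPT .
\]
\end{theorem}

Appendix~\ref{app:mttd} contains the proof.

\textbf{Termination.}
Each round is finite, because a refreshed element is either inserted or has its cached gain fall below $\tau$. As $\tau$ tends to $0$, Inequality~\eqref{eq:inv} forces $f(S)>0$. From then on $\tau'$ is positive and nondecreasing, so MTTD stops.

\section{Conclusion}

We showed that the guarantee of MTTD follows from one inequality between the discounted deficit and the stopping test. The argument uses $f$ only through Lemma~\ref{lem:gain} and $f(\varnothing)=0$, and it uses the ranked lists only through~\eqref{eq:ub}. It therefore applies to any normalized monotone submodular score and to any index that bounds the scores of unread elements from above.

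\appendix
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:lemma}

\begin{proof}
(a) The score $f$ is a nonnegative combination of terms $\max_{s\in S}a_s$ with $a_s\ge0$ and terms $1-\prod_{s\in S}(1-b_s)$ with $b_s\in[0,1]$. Adding $e\notin S$ raises these by
\[
  \max\Big(0,\ a_e-\max_{s\in S}a_s\Big)
  \qquad\text{and}\qquad
  b_e\prod_{s\in S}(1-b_s),
\]
respectively. Both quantities are nonnegative and nonincreasing in $S$. Once $e\in S$, its gain is $0$.

(b) Add the at most $k$ elements of $S^*$ to $S$ one at a time. By (a), each step gains at most $c$, and the final set scores at least $f(S^*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mtts}}\label{app:mtts}

\begin{proof}
Fix the grid point $\phi\in[\OPT,(1+\eps)\OPT)$ and let $\tau=\frac{\phi}{2k}$. Since $\delta_{\max}\le\OPT\le\phi$, this guess is outside $\Phi$ only during the initial period in which $\delta_{\max}<\tau$. We regard $S_\phi$ as empty during that period.

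If $S_\phi$ ends up full, then $f(S_\phi)\ge k\tau\ge\frac12\OPT$. Otherwise $\THR\le\tau$ at termination, by Line~\ref{line:th} if $\phi\in\Phi$ and by $\THR\le\delta_{\max}<\tau$ if not. Every gain over $S_\phi$ is then below $\tau$. Indeed, a retrieved element was inserted, failed the gain test, or had score at most $\delta_{\max}<\tau$ on arrival. An unretrieved element has gain at most $\UB<\THR\le\tau$, or gain $0$ if the lists are exhausted. Lemma~\ref{lem:gain}(b) gives $f(S_\phi)\ge\OPT-\frac\phi2\ge\frac{1-\eps}{2}\OPT$.

In either case $S_\phi\ne\varnothing$, so $\phi\in\Phi$ and the returned set scores at least $f(S_\phi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mttd}}\label{app:mttd}

\begin{proof}
Whenever $\tau$ has just been assigned, every gain over $S$ is at most $\tau/(1-\eps)$. Initially this follows from~\eqref{eq:ub}. At Line~\ref{line:lower} it holds because both inner loops have just ended with the old threshold: unretrieved elements have gain at most $\UB<\tau_{\rm old}$, buffered ones have gain at most $\Delta_e<\tau_{\rm old}$ by Lemma~\ref{lem:gain}(a), and selected ones have gain $0$.

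Lemma~\ref{lem:gain}(b) thus gives $(1-\eps)(\OPT-f(S))\le k\tau$ after each assignment. This remains true until the next one, because $f(S)$ only grows. Rearranging, we have at all times
\[
  D:=(1-\eps)\OPT-f(S)\ \le\ k\tau-\eps f(S).
\]
If the test in Line~\ref{line:test} fails, the right side is $k(\tau-\tau')<0$, so $D<0$. Otherwise MTTD returns after $k$ insertions. Each of them lowers $D$ by at least $\tau\ge D/k$, so at the end $D\le(1-\frac1k)^k(1-\eps)\OPT$. Either way $D\le\frac1\eul(1-\eps)\OPT$, which is the claim.
\end{proof}

\end{document}
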